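# The best uniform rate exponent for density estimates built from m nearest neighbor distances of preassigned ranks, at every smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hölder density on $R^d$, of known smoothness $\lambda>0$, is estimated at each point by an arbitrary function of $m$ nearest neighbor distances whose ranks are fixed in advance. We find the exact power of $n$ in the minimax uniform risk for all $d,\lambda,m$. For each $d$ and $\lambda$ we also find the logarithmic factor for all but finitely many $m$. The unrestricted minimax rate needs exactly $\log\log n/\log\varphi+O(1)$ ranks, where $\varphi$ depends only on $\lambda$. For $\lambda=4$ it is the golden ratio.

## 1. INTRODUCTION

**The result.** Let $\|\cdot\|$ be the maximum norm on $R^d$, and fix $\lambda,H>0$. Denote by $\mathcal F$ the set of densities $f\le H$ such that, for each $x$, some polynomial $P_x$ of degree less than $\lambda$ satisfies
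$$|f(x+y)-P_x(y)|\le H\|y\|^\lambda,\qquad y\in R^d .$$
For an i.i.d. sample $X_1,\dots,X_n$ from $f$, let $a_k(x)$ be the $k$-th smallest of the numbers $\|X_i-x\|$. An *$m$-rank estimate* has the form
$$\hat f(x)=g\big(x,a_{k_1}(x),\dots,a_{k_m}(x)\big).$$
The Borel function $g$ and the ranks $n\ge k_1\ge\dots\ge k_m\ge1$ are nonrandom, and the ranks do not depend on $x$. Both may depend on $n,d,\lambda,H$. Put
$$R(n,m)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ E\sup_x|\hat f(x)-f(x)|,$$
where the infimum is over all $m$-rank estimates.

The order of $R(n,m)$ comes from a recursion. Let $p=\lceil\lambda/2\rceil-1$, $\omega_0=\dots=\omega_{p-1}=2$ and $\omega_p=\lambda-2p$. Given $\gamma>0$, set $v_j=0$ for $j\le0$. For $j=0,1,\dots$ in turn, define the following functions of $u\in[0,1]$:
$$\beta_l=\max\Big\{\frac{v_{j-l}-u}{d},\ \frac{v_{j-l}-1+2\sum_{r<l}\beta_r}{d+2l}\Big\}\quad(0\le l\le p),\qquad B_j(u)=\sum_{l=0}^p\omega_l\beta_l .\tag{1}$$
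Then put
$$u_{j+1}=\max\big(\{0\}\cup\{u\in[0,1]:B_j(u)\ge1\}\big),\qquad v_{j+1}=2u_{j+1}+\gamma+d/\lambda .\tag{2}$$
Finally, let
$$\gamma_m=\inf\{\gamma>0:u_{m+1}=1\},\qquad \alpha(\gamma)=\frac{\lambda}{d+(2+\gamma)\lambda},\qquad \alpha_m=\alpha(\gamma_m).$$

**Theorem 1.** There are positive constants $c,C,n_0$, depending only on $d,\lambda,H$, such that for all $n\ge n_0$ and all $m\ge1$,
$$c\,n^{-\alpha_m}\le R(n,m)\le C(\log n/n)^{\alpha_m}.\tag{3}$$
Moreover, $R(n,m)\ge c(\log n/n)^{\alpha_m}$ whenever
$$2p\lambda\gamma_m<\omega_p d.\tag{4}$$

Condition (4) holds for every $m$ when $\lambda\le2$, and for all but finitely many $m$ when $\lambda>2$. For the exceptional $m$ we do not determine the logarithmic factor.

Section 4 analyzes the recursion. For example, if $\lambda=4$, $d\ge2$ and $m\ge3$, then
$$\gamma_m=\frac{d+2}{dF_{m+1}+4F_m-d-2},\tag{5}$$
where $F_0=0,\ F_1=F_2=1,\dots$ are the Fibonacci numbers.

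## 2. HISTORICAL NOTES

Loftsgaarden and Quesenberry [7] introduced the one-rank estimate $k/\{n(2a_k(x))^d\}$, and Devroye and Wagner [3] proved its strong uniform consistency. Uniform rates on the line were studied by Mack [8] and by Chen [2]. As I recall it, Chen also identified $n^{-1/4}$ as a barrier for this estimate under a Lipschitz condition.

Zhao [11] treated all $d$ by means of the following inequality. Let $\mu_n$ be the empirical distribution of a sample from $\mu$. Let $\mathcal A$ be a suitably measurable (for instance, countable) V-C class of index $s$ with $\sup_{\mathcal A}\mu(A)\le\delta\le1/8$. If $n\ge\max(12\delta/y^2,\,68(1+s)(\log2)/\delta)$, then
$$P\{\sup_{\mathcal A}|\mu_n(A)-\mu(A)|>y\}\le5(2n)^se^{-ny^2/(91\delta+4y)}+7(2n)^se^{-\delta n/68}+2^{2+s}n^{1+2s}e^{-\delta n/8}.\tag{6}$$
For $\lambda\le2$ and the best $k$, his Theorem 2 gives the rate $(\log n/n)^{\lambda/(d+3\lambda)}$. This is slower than the minimax rate $(\log n/n)^{\lambda/(d+2\lambda)}$ among all estimates [6]. P. Zhao and Lai [12] obtained nearly minimax uniform rates with one rank, under extra assumptions: the density is bounded below on a known support, or $d\ge2$ and its first two derivatives decay with it.

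Theorem 1 shows that no function of one distance improves the rate in [11], and that smoothness beyond $\lambda=2$ does not raise its exponent. It also measures the gain from each further rank. For $\lambda>2$ the ranks have two jobs: they must serve different heights of the density, and they must cancel terms of the bias. The optimal ranks do both in overlapping groups, which is the source of the Fibonacci numbers. I know of no published lower bound for arbitrary functions of several nearest neighbor distances in this problem. Ranks chosen from the data are outside our scope.

Several ideas are borrowed. Cancelling bias with several ranks is familiar in entropy estimation [1, 10]. Our upper bound follows the optimal recovery viewpoint [4]. Exponents that converge geometrically, with a resulting $\log\log n$ threshold, also occur for batched bandits [5, 9].

## 3. PROOF OF THEOREM 1

Below, $c,C$ are positive constants depending only on $d,\lambda,H$, and $n$ is large. We write $\mu(x,a)$ for the probability of the cube of center $x$ and radius $a$.

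**Lemma 1.**

(i) $u_j$ is nondecreasing in $j$ and in $\gamma$.

(ii) If $2p\lambda\gamma<\omega_pd$, then $u_1=\dots=u_{p+1}=0$.

(iii) For $j>p$ put $\bar u=\gamma+(2/\lambda)\sum_l\omega_lu_{j-l}$. Then $u_{j+1}\ge\min(1,\bar u)$. There is a constant $c_0\in(0,1/3)$ such that $u_{j+1}=\bar u$ whenever $u_j+\gamma\le c_0$.

(iv) $0<\gamma_{m+1}\le\gamma_m<\infty$.

*Proof.* Each $\beta_l$ is continuous, nonincreasing in $u$, and nondecreasing in every $v_i$. Also $u_1=0$. Induction gives (i).

For (ii), let $j\le p$ and $u_1=\dots=u_j=0$. At $u=0$ we have $\beta_l=1/\lambda+\gamma/d$ for $l<j$. Twice the sum of these is less than 1, so the remaining $\beta_l$ vanish and $B_j(0)<1$.

For (iii), the first entries of the maxima in (1) give $B_j(u)\ge1+\lambda(\bar u-u)/d$. When $u,\gamma,u_1,\dots,u_j$ all vanish, the two entries are $1/\lambda$ and $1/\lambda-1/(d+2l)$. By continuity, the lower bound for $B_j$ is an equality for $u\le3c_0$ and $u_j+\gamma\le c_0$, if $c_0$ is small. In that case $\bar u\le2c_0$, so $u_{j+1}=\bar u$.

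Finally, $u_2=1$ for large $\gamma$, while (ii) and (iii) give $u_{m+1}<1$ for small $\gamma$. Together with (i), this proves (iv). ∎

We shall use (1) in multiplicative form. Let $0<\varepsilon\le t\le1$ and $0<\delta_0\le\dots\le\delta_p\le1$. Define *radii* $b_0,\dots,b_p$ successively by
$$b_l^d\max\Big\{t,\ \varepsilon\prod_{r<l}(b_l/b_r)^2\Big\}=\delta_l .$$
Solving for $b_l$ shows that it is nondecreasing in each $\delta_r$. If $b_l$ is replaced by $b_{l-1}$, the left side becomes $\delta_{l-1}$. Hence $b_0\le\dots\le b_p$. Define the *profile*
$$\Phi(b)=\varepsilon\prod_{l<p}\max(1,b/b_l)^2 .$$
Then $\Phi(b)/b^\lambda$ decreases strictly from $\infty$ to $0$, and
$$b_0^d\,t=\delta_0,\qquad b_l^d\max\{t,\Phi(b_l)\}=\delta_l.\tag{7}$$
If $\varepsilon<1$, $t=\varepsilon^u$ and $\delta_l=\varepsilon^{v_{j-l}}$, then $b_l=\varepsilon^{\beta_l}$ and
$$\Phi(b_p)/b_p^\lambda=\varepsilon^{1-B_j(u)}.\tag{8}$$

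### The upper bound

Take $\gamma=\gamma_m+C_0/\log n$ and $\varepsilon=(\log n/n)^{\alpha(\gamma)}$, with the constant $C_0$ so large that $\varepsilon^{-2\gamma}\ge4^{p+1}$. Then $\varepsilon\le C(\log n/n)^{\alpha_m}$ and $u_{m+1}=1$. An estimate may ignore some of its ranks, so we may decrease $m$, keeping $\gamma$ fixed, until $u_m<1$. By Lemma 1(iii), $v_{j+p+1}\ge v_j+2\gamma$ for $1\le j\le m-p-1$.

With a large constant $A_1$, set
$$k_j=\Big\lceil A_1n\max_{j\le r\le m}4^{r-j}\varepsilon^{v_r}\Big\rceil .$$
Then
$$k_j\ge3k_{j+1},\qquad \varepsilon^{v_j}\le k_j/n\le C\varepsilon^{v_j}=o(1),\qquad k_j\ge A_1\varepsilon^{2u_j-2}\log n .$$

Say that $f\in\mathcal F$ *fits* a vector $(z_1,\dots,z_m)$ of positive numbers at $x$ if
$$|\mu(x,z_j)-k_j/n|<\tfrac14\varepsilon^{1-u_j}k_j/n,\qquad 1\le j\le m.\tag{9}$$
Apply (6) to the rational cubes of probability at most $2k_j/n$, with $y=C\sqrt{k_j\log n}/n$, and pass to other cubes by approximation. Choose $C$ and then $A_1$ large. Since $\mu(x,\cdot)$ is continuous, with probability at least $1-n^{-2}$ the true density fits $(a_{k_j}(x))_{j\le m}$ at every $x$.

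Let $g(z)$ be the supremum of $f(0)$ over all $f$ that fit $z$ at $0$, or $0$ if there are none. This function is lower semicontinuous and bounded by $H$. As $\mathcal F$ is translation invariant, the upper bound in (3) follows from the next lemma.

**Lemma 2.** If $f_1$ and $f_2$ fit the same vector $z$ at $0$, then $|f_1(0)-f_2(0)|\le C\varepsilon$.

*Proof.* Write $\bar f(b)$ for the average of $f$ over $[-b,b]^d$. Monomials of odd degree have average zero. So there is an even polynomial $Q$ of degree at most $2p$ with
$$Q(0)=f_1(0)-f_2(0),\qquad |\bar f_1(b)-\bar f_2(b)-Q(b)|\le2Hb^\lambda .$$
Put $S(b)=\sup_{\|y\|\le b}(f_1+f_2)(y)$ and $q(b)=\sup_{[0,b]}|Q|$. Then $q(b)\le S(b)+2Hb^\lambda$.

For $f\in\mathcal F$, nonnegativity shows that the average of $|P_0|$ over the cube is at most $\bar f(b)+Hb^\lambda$. By equivalence of norms on polynomials, $f\le C(\bar f(b)+b^\lambda)$ on the cube. Thus
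$$S(b)+q(b)\le C_1(\varepsilon^{v_j}b^{-d}+b^\lambda)\qquad\text{for }0<b\le z_j.\tag{10}$$

Let $t_j=k_j/\{n(2z_j)^d\}$. By (9), $t_j\le2H$ and $z_1>\dots>z_m$. Let $i\le m$ be the largest index such that $t_j\le2H\varepsilon^{u_j}$ for all $1\le j\le i$. Then (9) gives
$$|Q(z_j)|\le C(\varepsilon+z_j^\lambda),\qquad1\le j\le i.\tag{11}$$

Set $u=u_{i+1}$ and $t=\varepsilon^u$. If $i=m$ then $u=1$, and otherwise $2H\ge t_{i+1}>2Ht$. In both cases $u>0$, so $B_i(u)\ge1$. Form the radii and the profile with $\delta_l=\varepsilon^{v_{i-l}}$. By (8),
$$\Phi(b_l)\ge b_l^\lambda,\qquad0\le l\le p.\tag{12}$$

Suppose that $|Q(0)|\ge D\varepsilon$ with $D\ge1$. We derive a contradiction when $D$ is a large constant.

First, $S(C_2b_0)\ge c_1t$ for suitable constants $C_2,c_1$. If $i=m$, this follows from $S(0)\ge\varepsilon=t$. If $i<m$, it follows from $S(z_{i+1})\ge\frac34t_{i+1}\ge Ht$ and $z_{i+1}^d\le C\delta_0/t=Cb_0^d$. Enlarge $C_2$ so that $C_2\ge1$ and $C_1C_2^{-d}\le c_1$.

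We now prove, for $l=0,\dots,p$ in turn, that
$$i-l\ge1\quad\text{and}\quad z_{i-l}\le C_2b_l.\tag{13}$$
Let $0\le l\le p+1$, and assume (13) for all indices $r<l$.

The nodes $z_i,\dots,z_{i-l+1}$ are separated. Indeed, let $j=i-r$ with $1\le r<l$. By (7), (12) and (13), $z_j^{d+\lambda}\le C\varepsilon^{v_j}$, so (10) gives $S(z_j)\le C\varepsilon^{v_j}z_j^{-d}$. By (9), the shell between the radii $z_{j+1}$ and $z_j$ has probability at least $k_j/(3n)$. Hence $z_{j+1}\le(1-c)z_j$.

If $l\le p$, complete these $l$ nodes to $p+1$ nodes by adding $2C_2b_l,3C_2b_l,\dots$. Express $Q(0)$ by Lagrange interpolation in the variable $b^2$. By separation, the coefficient of a node $w$ has modulus at most $C\prod(w'/w)^2$, where $w'$ runs over the smaller nodes. By (11)–(13) and $\lambda-2r>0$, the node $z_{i-r}$ contributes at most
$$C\varepsilon+Cb_0^2\cdots b_{r-1}^2b_r^{\lambda-2r}=C\varepsilon+C\varepsilon\,b_r^\lambda/\Phi(b_r)\le C\varepsilon .$$
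At an added node $|Q|\le Cq(b_l)$, so its contribution is at most $C\varepsilon q(b_l)/\Phi(b_l)$. Consequently
$$q(b_l)\ge(cD-1)\Phi(b_l)\quad\text{if }l\le p,\qquad D\le C\quad\text{if }l=p+1.\tag{14}$$

Let $l\le p$. If $i-l\le0$, then $\delta_l=1$. Since $t<1$, (7) and (12) force $\Phi(b_l)\ge1$. Therefore $q(b_l)\le2H+2Hb_l^\lambda\le4H\Phi(b_l)$, contrary to (14).

If $i-l\ge1$ but $z_{i-l}>C_2b_l$, then (10) at $b=C_2b_l$, with (7) and (12), gives
$$c_1t+q(b_l)\le c_1\max\{t,\Phi(b_l)\}+C\Phi(b_l).$$
This also contradicts (14).

Thus (13) holds for all $l\le p$. The case $l=p+1$ of (14) is then the required contradiction. ∎

### The lower bound

The next lemma says that a perturbation is hard to detect from a few order statistics if it preserves the corresponding quantiles.

**Lemma 3.** There are constants $A,A'$, depending only on $p$, with the following property. Let $0<\tau<1$, $\sigma\ge1$, $0<\zeta\le1/2$ and $K\in\{1,\dots,n\}$. Let $T\subset\{K+1,\dots,n\}$ have at most $p$ elements. Let $\psi\in C[0,1]\cap C^2(0,1]$ vanish at $0$, at $k/n$ for $k\in T$, and on $[\tau,1]$. Assume that
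$$|\psi'(w)|+w|\psi''(w)|\le\zeta\ \text{ for all }w,\qquad|\psi'(w)|\le\zeta\sqrt{\sigma/K}\ \text{ for }w\le AK/n.\tag{15}$$
Under $P_\xi$, $\xi=0,1$, let $U_1\le\dots\le U_n$ be an ordered sample from the distribution function $w+\xi\psi(w)$. Let $Y$ consist of the number of points below $\tau$ and the values $\min(U_k,\tau)$ for $k\le K$ and $k\in T$. Then the likelihood ratio $L(Y)$ of $P_1$ to $P_0$ satisfies
$$P_0\{L\ge e^{-A'\zeta\sigma}\}\ge3/4.$$

*Proof.* Call $0$, $\tau$, and those $U_k<\tau$ with $k\in T\cup\{K\}$ *break points*. They cut $(0,\tau)$ into at most $p+2$ open intervals. For such an interval $I$, let $n_I$ be the number of sample points in it and $s_I$ the mean of $\psi'$ over it. The first interval is $I_1=(0,V_1)$, where $V_1=\min(U_K,\tau)$.

Under $P_0$, given $Y$, the unobserved points are uniform in their intervals. Hence
$$\log L=\sum_V\log(1+\psi'(V))+\sum_In_I\log(1+s_I)+\sum_{U_k\in I_1}\log\frac{1+\psi'(U_k)}{1+s_{I_1}},\tag{16}$$
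where $V$ runs over the interior break points.

Under $P_0$ we have $E(nU_k-k)^2\le2k$ and $P\{nU_k\le\theta k\}\le\theta$ for $\theta>0$. By Chebyshev's inequality there is $A_0=A_0(p)\ge1$ such that, with probability at least $7/8$, every break point satisfies
$$|\#\{k:U_k\le V\}-nV|\le A_0\sqrt{nV}.\tag{17}$$
Assume (17). Then $nV_1\le3A_0^2K$. Take $A=16A_0^2$. We claim that each interval $I=(V,V')$ satisfies
$$|s_I|\le C\zeta\sqrt{\sigma/(nV')}.\tag{18}$$

If $nV'\le AK$, this follows directly from (15).

Next, every break point $w$ satisfies $|\psi(w)|\le C\zeta\sqrt{\sigma w/n}$. For $V_1$ use (15). For $U_k$ with $k\in T$, use (17) and $\psi(k/n)=0$. This proves (18) when $V'>2V$.

In the remaining case $nV>8A_0^2K$, so $V=U_k$ with $k\in T$. Put $w=k/n$. Put $w'=k'/n$ if $V'=U_{k'}$, and $w'=\tau$ if $V'=\tau$. The mean of $\psi'$ between $w$ and $w'$ is zero; if they coincide, read it as $\psi'(\tau)=0$. Both $|V-w|$ and $|V'-w'|$ are at most $A_0\sqrt{V'/n}\le V'/4$, and $|\psi''|\le4\zeta/V'$ on $[V'/4,1]$. Comparing the two means proves (18).

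The first sum in (16) is at least $-C\zeta$. Since $\sum_I|I|s_I=0$, the second is at least
$$\sum_I(n_I-n|I|)s_I-\sum_In_Is_I^2\ge-C\zeta\sigma,$$
by (17), (18) and $|s_I|\le\zeta$.

For the third sum, condition on the break points and the counts. Its at most $K$ ratios are independent and have mean 1. They are at least $1/3$ and differ from 1 by at most $4\zeta\sqrt{\sigma/K}$. By a second-order expansion of the logarithm and Chebyshev's inequality, this sum is at least $-C\zeta\sigma$ with conditional probability at least $7/8$. ∎

Fix an $m$-rank estimate. Let $\sigma\in\{1,\log n\}$, $0<\gamma<\gamma_m$ and $\varepsilon=(\sigma/n)^{\alpha(\gamma)}$.

*Step 1: a height that the ranks serve badly.* Put $k_j=n$ for $j\le0$, and $k_{m+1}=0$. Let $i\ge0$ be the least index with $k_{i+1}\le n\varepsilon^{v_{i+1}}$. Set
$$u=u_{i+1},\qquad t=\varepsilon^u,\qquad K=\lceil n\varepsilon^{v_{i+1}}\rceil=\lceil\sigma t^2/\varepsilon^2\rceil,\qquad\delta_l=k_{i-l}/n .$$
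Then $\delta_l\ge\varepsilon^{v_{i-l}}$, $K\le n\delta_0$, and $k_j\le K$ for $j>i$. Since $u\le u_{m+1}<1$, the maximality in (2) gives $B_i(u)\le1$.

Let $b_l,\Phi$ be the radii and profile for these $\delta_l$. Let $\tilde b_l,\tilde\Phi$ be those for the masses $\varepsilon^{v_{i-l}}$. Then $b_l\ge\tilde b_l$ and $\Phi\le\tilde\Phi$. Define $\rho$ by $\Phi(\rho)=\rho^\lambda$. By (8) and (7),
$$\rho\le\tilde b_p\le b_p,\qquad\rho^{d+\lambda}\le\tilde b_p^d\,\tilde\Phi(\tilde b_p)\le\varepsilon^{v_{i-p}}\le1.\tag{19}$$
Let $h\le p$ be the number of indices $l$ with $b_l<\rho$.

*Step 2: the densities.* For a small constant $\eta$, put
$$W(y)=\varepsilon\prod_{l<h}(1+y_1^2/b_l^2),\qquad G(a)=\eta\int_{[-a,a]^d}(t+W(y))\,dy .$$
The polynomial $G$ has nonnegative coefficients. For $a\le\rho$ and small $\eta$,
$$c\eta\,a^d\max\{t,\Phi(a)\}\le G(a)\le\tfrac14a^d\max\{t,\Phi(a)\}.\tag{20}$$
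By (7), $\tau:=G(\rho)\le\delta_h/4$, and $z_l:=G^{-1}(\delta_l)\ge b_l$ for $l<h$.

Fix an even $C^\infty$ function $\chi$ with values in $[0,1]$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$. Write $\chi_d(y)=\prod_r\chi(y_r)$, and define
$$\pi(a)=\varepsilon\prod_{l<h}(1-a^2/z_l^2),\qquad\Delta(y)=\partial_1\cdots\partial_d\big[y_1\cdots y_d\,\pi(y_1)\chi_d(y/\rho)\big].$$
Then $\Delta(0)=\varepsilon$, $|\Delta|\le CW$, and
$$J(a):=\int_{[-a,a]^d}\Delta=(2a)^d\pi(a)\chi(a/\rho)^d.$$
In particular, $J$ vanishes at each $z_l$ and on $[\rho,\infty)$.

Call the points of $4\rho Z^d\cap[-1,1]^d$ *sites*. Their number $M$ is at least $\max\{1,(4\rho)^{-d}\}$. For bits $\xi_x$ indexed by the sites, set
$$f_\xi(y)=\eta t\chi_d(y/4)+\sum_x\Big[\eta W(y-x)\chi_d\Big(\frac{y-x}{2\rho}\Big)+\eta'\xi_x\Delta(y-x)\Big]+\vartheta f_*(y).$$
Here $\eta'\le c\eta$, which makes each bracket nonnegative. The fixed density $f_*$ vanishes on $[-4,4]^d$ and satisfies the conditions of $\mathcal F$ with $H/2$; a wide, distant smooth bump will do. The number $\vartheta$ normalizes the mass and does not depend on $\xi$.

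Because $\Phi(\rho)=\rho^\lambda$, the polynomials $\rho^{-\lambda}W(\rho y)$ and $\rho^{-\lambda}\pi(\rho a)$ have bounded coefficients. The sum over sites therefore has the form $\rho^\lambda\phi(y/\rho)$, where $\phi$ and its derivatives up to order $\lceil\lambda\rceil$ are bounded by $C\eta$. Taylor's formula now shows that $\vartheta\in[0,1]$ and $f_\xi\in\mathcal F$ for small $\eta$. Fix such an $\eta$.

*Step 3: the information at one site.* Consider the cube of radius $\rho$ about a site $x$, and let $N_x$ be the number of sample points in it. Define $\psi(G(a))=\eta'J(a)$ for $a\le\rho$, and $\psi=0$ on $[\tau,1]$. The values $G(\|X_r-x\|)$ of the points in the cube are distributed like the points below $\tau$ in Lemma 3, under $P_{\xi_x}$. Let $T=\{k_{i-l}:l<h\}\setminus\{1,\dots,K\}$. By construction, $\psi(k/n)=0$ for $k\in T$.

We check (15). For $0<a\le\rho$,
$$a|J'|+a^2|J''|\le Ca^d\Phi(a),\qquad G\le aG',\qquad 0\le aG''\le CG' .$$
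With (20), these give, at $w=G(a)$,
$$|\psi'(w)|+w|\psi''(w)|\le C\eta'\,\Phi(a)/\max\{t,\Phi(a)\}.$$
If $w\le AK/n\le Ab_0^dt$, then (20) gives $a\le Cb_0$, so $\Phi(a)\le C\varepsilon$. Also $\varepsilon/t\le\sqrt{2\sigma/K}$. Hence (15) holds with $\zeta=C\eta'$, which we may make as small as we wish.

Let $Y_x$ be the statistic of Lemma 3 at this site, and $L_x$ its likelihood ratio. Each rank of the estimate is at most $K$, lies in $T$, or is at least $n\delta_h\ge4n\tau$. Thus, on $\{N_x<4n\tau\}$, the value $\hat f(x)$ is determined by $Y_x$ and the sample points outside the cube.

*Step 4: many sites.* Let the $\xi_x$ be independent fair bits. The law of the counts $(N_x)$ does not depend on $\xi$. Given the counts, the pairs formed by a bit and the configuration in its cube are independent of each other and of the configuration outside all the cubes.

Using independent randomization, *mark* each site having $N_x<4n\tau$ with probability $\min(1,L_x)$ if $\xi_x=0$, and with probability $\min(1,1/L_x)$ if $\xi_x=1$. At a marked site, $\xi_x$ is still fair given $Y_x$, the points outside its cube, and the other marks. The two possible values of $f_\xi(x)$ differ by $\eta'\varepsilon$. So, at the first marked site in a fixed ordering, the error is at least $\eta'\varepsilon/2$ with conditional probability at least $1/2$.

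Put $\kappa=e^{-A'\zeta\sigma}$ and $g_x=P_0\{L_x\ge\kappa,\ N_x<4n\tau\mid N_x\}$. By Lemma 3 and Markov's inequality, $Eg_x\ge1/2$. Given the counts, sites are marked independently, with probabilities at least $\kappa g_x$. Let $\bar g\in[0,1]$ be the average of the $g_x$. Some site is then marked with conditional probability at least
$$1-e^{-\kappa M\bar g}\ge\bar g(1-e^{-\kappa M}).$$
It follows that
$$\sup_{f\in\mathcal F}E\sup_x|\hat f(x)-f(x)|\ge\tfrac18\eta'\varepsilon\,(1-e^{-\kappa M}).\tag{21}$$
Taking $\sigma=1$ and letting $\gamma\uparrow\gamma_m$ proves the lower bound in (3).

Now assume (4) and take $\sigma=\log n$. If $i>p$, then (19) gives $\rho^{d+\lambda}\le\varepsilon^{d/\lambda}$. If $i\le p$, then $t=1$ by Lemma 1(ii), so $b_0\ge\varepsilon^{1/\lambda+\gamma/d}$. Since $\rho\ge\varepsilon^{1/\lambda}$, we obtain
$$\rho^\lambda=\Phi(\rho)\le\varepsilon\big(\rho\,\varepsilon^{-1/\lambda-\gamma/d}\big)^{2p},\qquad\text{that is,}\qquad\rho^{\omega_p}\le\varepsilon^{\omega_p/\lambda-2p\gamma/d}.$$
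As $\gamma_m$ is nonincreasing, the last exponent is bounded away from zero over all $m$ satisfying (4). In both cases $M\ge cn^{c}$, with $c$ independent of $\eta'$. Choose $\eta'$ so small that $\kappa M\ge1$ for large $n$. Letting $\gamma\uparrow\gamma_m$ in (21) completes the proof of Theorem 1. ∎

## 4. APPLICATIONS

The constants in Theorem 1 do not depend on $m$, so we can count the ranks needed for the minimax rate. Let $\varphi\in(1,2]$ be the unique positive solution of
$$\sum_{l=0}^p\omega_l\varphi^{-l-1}=\lambda/2 .$$
It equals $2$ for $\lambda\le2$, $(2+\sqrt{10})/3$ for $\lambda=3$, and $(1+\sqrt5)/2$ for $\lambda=4$.

**Theorem 2.**

(i) For all $m$, $c\varphi^{-m}\le\gamma_m\le C\varphi^{-m}$. A sequence $m_n$ satisfies
$$R(n,m_n)=O\big((\log n/n)^{\lambda/(d+2\lambda)}\big)$$
if and only if $m_n-\log\log n/\log\varphi$ is bounded below.

(ii) If $\lambda=4$, $d\ge2$ and $m\ge3$, then (4) and (5) hold.

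(iii) If $\lambda\le2$, then $\gamma_m=1/(2^m-1)$, and in particular $\alpha_1=\lambda/(d+3\lambda)$. If $\lambda>2$, then $\alpha_1=2/(d+6)$.

*Proof.* (i) Put $x_j=u_j+\gamma$. The equation $u_{j+1}=\bar u$ in Lemma 1(iii) reads
$$x_{j+1}=\frac2\lambda\sum_l\omega_lx_{j-l},$$
and the sequence $\varphi^j$ solves it.

If $\gamma<\gamma_m$, induction gives $x_j\ge\gamma\varphi^{j-p-1}$ for $1\le j\le m+1$. Hence $\gamma\varphi^{m-p}\le1+\gamma_1$.

Conversely, suppose that $2p\lambda\gamma<\omega_pd$ and $\gamma\varphi^{m+1}\le c_0$. Parts (ii) and (iii) of Lemma 1 give $x_j\le\gamma\varphi^j$ for $1\le j\le m+1$, so $u_{m+1}<1$. This proves the bounds on $\gamma_m$, and shows that (4) fails for only finitely many $m$.

For those finitely many $m$, the ratio of $R(n,m)$ to $(\log n/n)^{\alpha(0)}$ tends to infinity by (3). For all other $m$, the ratio is within constant factors of
$$\exp\{(\alpha(0)-\alpha_m)\log(n/\log n)\}.$$
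Since $\alpha(0)-\alpha_m$ has order $\varphi^{-m}$, the ratio stays bounded exactly when $\varphi^{-m_n}\log n$ does.

(ii) Put $\theta=d/(d+4)\ge1/3$. For $j\ge2$, the two entries defining $\beta_1$ in (1) give $u_{j+1}=\min\{1,\max(y_j,y_j')\}$, where
$$y_j=u_j+u_{j-1}+\gamma,\qquad y_j'=2u_j+\gamma+\theta(2u_{j-1}+\gamma-1).$$
Let $\gamma<1/(F_{m+1}-1)$. Then $\gamma<d/4$, so $u_1=u_2=0$.

We claim that $u_j=(F_j-1)\gamma$ for $1\le j\le m$. If this holds up to some $j$ with $2\le j<m$, then $y_j=(F_{j+1}-1)\gamma<1$, and
$$(y_j'-y_j)/\theta\le(3F_{j-2}+2F_{j-1}-1)\gamma-1\le(F_{j+2}-1)\gamma-1<0 .$$
The claim follows by induction.

Since also $y_m<1$, we have $u_{m+1}=1$ exactly when $y_m'\ge1$, that is, when
$$\gamma\ge\frac{1+\theta}{2F_m-1+\theta(2F_{m-1}-1)}.$$
This threshold equals the right side of (5). It lies below $1/(F_{m+1}-1)$ because $2F_m>F_{m+1}$, so it is $\gamma_m$. Finally, $\gamma_m\le\gamma_3<1/2\le d/4$, which is (4).

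(iii) For $p=0$ the recursion is $u_{j+1}=\min(1,2u_j+\gamma)$, which gives $\gamma_m=1/(2^m-1)$. For $p\ge1$, take $j=u=1$ in (1). The numbers $\beta_1,\dots,\beta_p$ are nonnegative if $2\beta_0\ge1$, and negative otherwise. Hence $u_2=1$ exactly when $\gamma+d/\lambda-1\ge d/2$. This gives $\alpha_1=2/(d+6)$. ∎

For instance, in the plane with $\lambda=4$, the best exponents with one, three, four and five ranks are $1/4$, $10/29$, $18/49$ and $8/21$. The unrestricted exponent is $2/5$.

## REFERENCES

[1] Berrett, T. B., Samworth, R. J. and Yuan, M. (2019). Efficient multivariate entropy estimation via k-nearest neighbour distances. *Ann. Statist.* 47, 288–318.

[2] Chen, X. R. (1983). Uniform convergence rates of nearest neighbor density estimates (in Chinese). *J. Math. Res. Exposition* 3.

[3] Devroye, L. P. and Wagner, T. J. (1977). The strong uniform consistency of nearest neighbor density estimates. *Ann. Statist.* 5, 536–540.

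[4] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

[5] Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. *Adv. Neural Inf. Process. Syst.* 32.

[6] Khas'minskii, R. Z. (1978). A lower bound on the risks of nonparametric estimates of densities in the uniform metric. *Theory Probab. Appl.* 23, 794–798.

[7] Loftsgaarden, D. O. and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.* 36, 1049–1051.

[8] Mack, Y. P. (1983). Rate of strong uniform convergence of k-NN density estimates. *J. Statist. Plann. Inference* 8, 185–192.

[9] Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.* 44, 660–681.

[10] Sricharan, K., Wei, D. and Hero, A. O. (2013). Ensemble estimators for multivariate entropy estimation. *IEEE Trans. Inform. Theory* 59, 4374–4388.

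[11] Zhao, L.-C. (1985). An inequality concerning the deviation between theoretical and empirical distributions. Technical Report 85-30, Center for Multivariate Analysis, University of Pittsburgh.

[12] Zhao, P. and Lai, L. (2020). Analysis of KNN density estimation. arXiv:2010.00438.
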